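# Model Selection in Contextual Bandits Is Equivalent to Building Adaptive Confidence Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret guarantees a stochastic contextual bandit algorithm can give simultaneously for $M$ model classes, when each class is an arbitrary set of parameter vectors and the distribution of features is unrestricted. The answer is a quantity from offline regression. Let $s_{ij}(n)$ be the smallest squared radius, on class $i$, of a confidence ball that uses $n$ Gaussian observations and remains valid on class $j$. Regrets $R_1\le\dots\le R_M$ are attainable over $T$ rounds if and only if $R_iR_j\ge T\,s_{ij}(\lceil TR_i/R_j\rceil)$ for all $i\le j$, up to logarithmic factors and the square root of the number of arms. For Gaussian rewards this holds in any dimension and allows misspecification. For bounded rewards it holds under realizability once $T$ exceeds a polynomial in the dimension. Sufficiency follows from a reduction to offline estimation and testing oracles. For necessity, we turn any bandit algorithm into an offline confidence ball. As a consequence, model selection is costless exactly when $s_{ij}$ is at most the geometric mean of the two estimation complexities.

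## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks one of $K$ arms, and observes the reward of that arm. Many algorithms fit a reward model from a class chosen in advance, although the analyst rarely knows which class is right. In regression, a holdout set removes this difficulty at almost no cost. In bandits it may not, because the class also dictates how much to explore.

Krishnamurthy and Athey (2021) proposed to reduce this problem to two offline subroutines, an estimation oracle and a misspecification test. Their regret matches that of the best realizable class after an instance-dependent number of rounds. Marinov and Zimmert (2021) constructed classes for which no algorithm has such a guarantee uniformly over instances. Two questions remain. Given a particular collection of classes, which guarantees can hold at the same time? And is anything lost by relying on offline oracles?

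We answer both questions for classes given by arbitrary sets $\Theta_1,\dots,\Theta_M\subseteq\mathbb R^d$ of parameter vectors. The sets need not be nested, convex or finite. Up to logarithmic factors and $\sqrt K$, regrets $R_1\le\dots\le R_M$ are simultaneously attainable if and only if

$$R_iR_j\ \ge\ T\,s_{ij}\big(\lceil TR_i/R_j\rceil\big)\qquad\text{for all } i\le j. \tag{1}$$

Here $s_{ij}$ is the optimal squared radius of an adaptive confidence ball (Section 2.1). Its diagonal $d_i=s_{ii}(T)$ is the estimation complexity of class $i$, and the minimax regret of that class alone is about $\sqrt{d_iT}$.

Condition (1) places bandits between estimation and inference. An estimator can always adapt to the right class. A confidence ball adapts fully only if $s_{ij}$ is of order $d_i$. A bandit algorithm adapts fully if and only if $s_{ij}$ is of order at most $\sqrt{d_id_j}$.

For sufficiency, we use an elimination algorithm that tests each fitted model only to the accuracy required by the target regrets. Necessity is more delicate. A bandit algorithm sees $T$ contexts and chooses adaptively which ones to explore, while an offline procedure receives a much smaller passive sample. We let every simulated context be a random Gaussian combination of the offline design points. The offline responses then suffice to generate exactly distributed rewards, whichever contexts the algorithm explores.

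### 1.1 Related Work

**Sequential search.** Foster et al. (2019) observed that a linear class can be tested with fewer samples than it can be learned, and used this for model selection under an eigenvalue condition. Chatterji et al. (2020) and Muthukumar and Krishnamurthy (2022) also test linear classes. Krishnamurthy and Athey (2021) and Ghosh et al. (2021) treat general classes at an instance-dependent cost. Krishnamurthy et al. (2024) give sufficient conditions for costless selection. We take the two-oracle architecture from Krishnamurthy and Athey, and the use of fast tests from Foster et al. Our exploration rule is successive elimination (Auer, 2002; Even-Dar et al., 2006).

**Parallel search and lower bounds.** Master algorithms (Agarwal et al., 2017; Pacchiano et al., 2020) give trade-offs of the form $R_iR_j\approx Td_j$, with polynomial dependence on $M$. Marinov and Zimmert (2021) show that this is optimal for worst-case classes, answering Foster et al. (2020). In stochastic environments their tight bound is for proper algorithms, with a weaker impossibility result for all algorithms. We reuse their observation that low regret forces a learner to solve a testing problem with few pulls of a costly arm. Our lower bound applies to every collection of parameter sets and every algorithm.

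**Confidence balls.** The offline problem is studied by Li (1989), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Nickl and van de Geer (2013). The offline calculations in our examples follow this literature. To our knowledge, the equivalence (1) is new.

## 2 Preliminaries

There are $K\ge2$ arms and $T$ rounds, where $T$ is known and exceeds an absolute constant. An environment $D$ generates i.i.d. contexts $x_t$ and rewards with conditional mean $f^*(x,a)\in[0,1]$. We consider two noise models. In the *Gaussian* model a reward is its mean plus independent $N(0,1)$ noise. In the *bounded* model rewards lie in $[0,1]$ and are otherwise arbitrary. The expected regret is

$$\mathbb E\sum_{t=1}^T\Big[\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big].$$

A context lists, for every arm, a feature vector $\phi(x,a)\in\mathbb R^d$ and a known offset $o(x,a)\in\mathbb R$, such as minus the cost of the arm. It may contain further information. We require $\|\phi\|\le L$ for a given $L\in(0,\infty]$, and place no other restriction on the distribution of contexts. Write $f_\theta=\langle\theta,\phi\rangle+o$.

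Class $i\in[M]$ consists of a set $\Theta_i\subseteq\mathbb R^d$ and a bias allowance $B_i\in[0,1]$. Let $\mathcal E_i$ be the set of environments in which some $\theta\in\Theta_i$ satisfies

$$\mathbb E_x\max_a\,(f_\theta(x,a)-f^*(x,a))^2\le B_i .$$

The case $B_i=0$ is realizability. To exclude trivial classes, we assume that each $\Theta_i$ contains two distinct points at distance at least $1/L$. Any class of functions on a finite set of items fits this description: $\theta$ is the table of values, and an arm is a linear combination of items.

Let $R_i(\mathsf A)$ be the supremum over $\mathcal E_i$ of the expected regret of algorithm $\mathsf A$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\ln(MT)$, and $\approx$ and $\lesssim$ also hide powers of $K$.

### 2.1 Confidence Balls

An *$n$-design* is a matrix $X\in\mathbb R^{n\times d}$ with rows of norm at most $L$. Define

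$$\mathcal M_i(X)=\{X\theta+b:\ \theta\in\Theta_i,\ \|b\|^2\le nB_i\}.$$

A *certifier* is a randomized rule that sees $X$ and $Y\sim N(\mu,I_n)$, and either outputs an estimate $\hat\mu$ or abstains.

**Definition 1.** Let $s_{ij}(n)$ be the infimum of those $s$ for which some certifier satisfies the following for every $n$-design $X$.

- *Completeness.* If $\mu\in\mathcal M_i(X)$, then with probability at least $0.9$ it outputs $\hat\mu$ with $\|\hat\mu-\mu\|^2\le s$.
- *Soundness.* If $\mu\in\mathcal M_j(X)$, then with probability at most $0.1$ it outputs $\hat\mu$ with $\|\hat\mu-\mu\|^2>s$.

If abstention is read as an infinite radius, a certifier is a confidence ball that is valid on both classes and small on class $i$.

### 2.2 Offline Oracles

A *model* is a function from context–arm pairs to $[0,1]$. For an action selection kernel $p$, let $D(p)$ be the law of $(x,a,r)$ when $a\sim p(\cdot\mid x)$, and let $\|\cdot\|_p$ be the associated $L_2$ norm. Both oracles below receive $n\le T$ independent samples from $D(p)$, for an arbitrary $p$. Their rates $\xi_{ij}(n)\ge1$ are nondecreasing in $n$.

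**Assumption 1 (Estimation oracle).** For each $i$, the oracle $\mathsf{Est}_i$ returns a model $\hat f$. If $D\in\mathcal E_i$, then $n\,\mathbb E\|\hat f-f^*\|_p^2\le\xi_{ii}(n)$.

**Assumption 2 (Misspecification test).** For each $i<j$, the oracle $\mathsf{Test}_{ij}$ also receives a model $f$ and a tolerance $\alpha\ge\xi_{ij}(n)$.

- If $D\in\mathcal E_i$ and $n\|f-f^*\|_p^2\le\alpha$, it accepts with probability at least $2/3$.
- If $D\in\mathcal E_j$ and $n\|f-f^*\|_p^2\ge100\alpha$, it rejects with probability at least $2/3$.

## 3 Algorithm

Our algorithm, Cert-Elim, takes a target per-round regret $\epsilon_i$ for each class. It tries the classes in stages, in increasing order of their targets, and stops when round $T$ ends.

**Algorithm 1: Cert-Elim (Certified Elimination)**

**input:** targets $0<\epsilon_1\le\dots\le\epsilon_M$. Set $k=\lceil C\ln(MT)\rceil$.

For each stage $\epsilon=\epsilon_1,2\epsilon_1,4\epsilon_1,\dots$ such that $I=\{i:\epsilon\le\epsilon_i<2\epsilon\}$ is nonempty, set $A_0(x)=[K]$ and run epochs $m=0,1,\dots$ as follows.

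1. Let $\Delta_m=2^{-m}$ and $n_m=\lceil T\epsilon/\Delta_m\rceil$. Let $p_m(\cdot\mid x)$ be uniform on $A_m(x)$.
2. Play $p_m$ for $3k$ batches of $n_m$ rounds.
3. Run every $\mathsf{Est}_i$, $i\in I$, on each of the first $k$ batches. Among the resulting models, let $\hat f_m$ minimize the square loss on the next $k$ batches.
4. For each $i\in I$ and each $j$ with $2\epsilon\le\epsilon_j\le\Delta_m$, run $\mathsf{Test}_{ij}$ with model $\hat f_m$ and tolerance $10T\epsilon_i\epsilon_j/K$ on each of the last $k$ batches. Take the majority verdict.
5. If every $i\in I$ is rejected against some $j$, go to the next stage.
6. Otherwise, let $A_{m+1}(x)=\{a\in A_m(x):\hat f_m(x,a)\ge\max_{a'\in A_m(x)}\hat f_m(x,a')-2\Delta_m\}$.

The following guarantee uses no linear structure. It holds for arbitrary sets of environments $\mathcal E_i$, in either noise model.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and

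$$K\,\xi_{ij}\big(\lceil T\epsilon_i/\epsilon_j\rceil\big)\le T\epsilon_i\epsilon_j\qquad\text{for all } i\le j. \tag{2}$$

Then $R_j(\text{Cert-Elim})\le C\,\epsilon_jT\ln T\,\ln(MT)$ for every $j$.

### 3.1 Understanding Cert-Elim

Suppose the algorithm is trying class $i$ while the truth lies in class $j$. The budget $\epsilon_iT$ pays for about $n=T\epsilon_i/\Delta$ pulls of arms whose gap is $\Delta$. A model that passes the test has squared error of order $\xi_{ij}/n$.

Elimination removes the best active arm only where the model errs by more than $\Delta$. The resulting loss per round is of order $K\xi_{ij}/(n\Delta)=K\xi_{ij}/(T\epsilon_i)$, which (2) bounds by $\epsilon_j$. Gaps below $\epsilon_j$ do not matter for class $j$, so the largest sample that must be tested has size about $T\epsilon_i/\epsilon_j$.

### 3.2 Constructing the Oracles

Both oracles can be obtained from Definition 1. With bounded rewards, the test also needs a crude pilot model, which a short initial phase provides (Appendix C.3).

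**Theorem 2.** In both noise models, Assumption 1 holds with $\xi_{ii}(n)=Cs_{ii}(n)\ln T$. Assumption 2 holds with $\xi_{ij}(n)=Cs_{ij}(n)$ in each of the following cases.

1. The noise is Gaussian.
2. Rewards are bounded, all $B_i$ are zero, and the test is given a model $f_0$ with $|f_0-f^*|\le\eta$ almost surely. Here $\eta=(c_0/d^3)^{1/2}$ for a small absolute constant $c_0$.

## 4 Main Result

For weights $0<w_1\le\dots\le w_M$, define

$$V(w)=\inf_{\mathsf A}\max_i\frac{R_i(\mathsf A)}{w_i},\qquad
\Psi(w)=\max_{i\le j}\sqrt{\frac{T\,s_{ij}(\lceil Tw_i/w_j\rceil)}{w_iw_j}} .$$

Since the classes may be relabeled, $V$ describes the whole frontier of attainable regrets. The quantity $\Psi$ is defined entirely offline.

**Assumption 3 (Noise).** Either the noise is Gaussian, or rewards are bounded, all $B_i$ are zero, and $T\ge C(Kd)^{31}$.

**Theorem 3.** For every collection of classes and all weights, in both noise models,

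$$V(w)\ \ge\ c\,(\ln T)^{-3/2}\,\Psi(w).$$

Under Assumption 3, also

$$V(w)\ \le\ C\sqrt K\,(\ln T)^{3/2}\ln(MT)\,\Psi(w).$$

Thus offline oracles attain the entire frontier. Moreover, $\Psi$ is a maximum over pairs, so selecting among many classes is no harder, up to these factors, than selecting within the worst pair.

Let $R_i^*=\inf_{\mathsf A}R_i(\mathsf A)$. The *price of model selection* is $\inf_{\mathsf A}\max_iR_i(\mathsf A)/R_i^*$. Put $d_i=s_{ii}(T)$, and label the classes so that $d_1\le\dots\le d_M$ when discussing the price.

**Corollary 1.** Under Assumption 3, $R_i^*\approx\sqrt{d_iT}$, and

$$\text{price}\ \approx\ \max_{i\le j}\left(\frac{s_{ij}\big(\lceil T\sqrt{d_i/d_j}\,\rceil\big)}{\sqrt{d_id_j}}\right)^{1/2}.$$

Call the problem *parametric* if $L=\infty$, all $B_i$ are zero, and $T\ge d^2$. In that case the dependence on the sample size disappears.

**Corollary 2.** In a parametric problem satisfying Assumption 3, $V(w)\approx\max_{i\le j}\sqrt{Ts_{ij}(d)/(w_iw_j)}$. That is, regrets $\lambda_1\sqrt T\le\dots\le\lambda_M\sqrt T$ are attainable if and only if $s_{ij}(d)\lesssim\lambda_i\lambda_j$ for all $i\le j$.

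Questions about model selection now reduce to offline calculations. We give two examples.

**Corollary 3.** In every parametric problem satisfying Assumption 3, the price is $\lesssim 1+d^{1/8}d_1^{-1/4}$. For the hierarchy of sparse vectors it is $\approx d^{1/8}$, so no hierarchy in $\mathbb R^d$ is harder. For the hierarchy of low-rank matrices it is $\approx1$.

The second example covers linear models built on one of $N$ candidate representations, with unknown dimension and unknown bias.

**Corollary 4.** Suppose the noise is Gaussian and each $\Theta_i$ is a union of at most $N$ subspaces of dimension $q_i\ge1$. There is an algorithm whose expected regret in every environment is

$$\tilde O\Big(\min_i\Big\{\sqrt{K(q_i+\ln N)T}+\sqrt{Kb_i}\,T\Big\}\Big),\qquad b_i=\inf_{\theta\in\Theta_i}\mathbb E_x\max_a(f_\theta-f^*)^2 .$$

**Implications for open problems.** Foster et al. (2020) asked whether one can match the regret of the best realizable class. The answer is negative in the worst case, and Corollary 1 identifies the collections of parameter sets for which it is positive. For Gaussian noise, Corollary 4 with $N=1$ gives the rate sought by Foster et al. (2019), without an eigenvalue condition.

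## 5 Conclusion

For any collection of parameter sets, model selection in contextual bandits is governed by the radii of adaptive confidence balls. The reduction to offline oracles can be reversed, so little is lost by using it.

**Limitations.** The two bounds differ by $\sqrt K$ and logarithmic factors. The lower bound is a worst case over feature distributions, and a restricted set of contexts can be easier. The oracles of Theorem 2 need not be computationally efficient. For bounded rewards we have not optimized the exponent in Assumption 3, and we do not prove a matching upper bound for shorter horizons or under misspecification.

## A Additional Preliminaries

This appendix collects standard tools. Appendix B proves Theorem 1, Appendix C proves Theorem 2, Appendix D proves Theorem 3, and Appendix E proves the corollaries. We omit routine measurability checks.

### A.1 Properties of Certifiers

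Clearly $s_{ii}(n)\le s_{ij}(n)$. The estimate $\hat\mu=Y$ and Markov's inequality give $s_{ij}(n)\le10n$. Padding a design with zero rows shows that $s_{ij}(n)$ is nondecreasing in $n$. We also have the shrinking property

$$t\,\mathcal M_i(X)\subseteq\mathcal M_i(tX)\qquad\text{for } t\in[0,1]. \tag{3}$$

Rotating $Y$ together with two independent standard Gaussian vectors produces three independent $N(\mu/\sqrt3,I_n)$ vectors. By (3), a certifier may therefore use three independent copies of $Y$, at the cost of a factor of $3$ in $s$.

### A.2 Local Entropy

We use Fano's inequality in the following form.

**Fact 1.** If $N\ge2$ laws $P_l$ have pairwise KL divergences at most $(\ln N)/4$, there are no disjoint events $E_l$ with $P_l(E_l)\ge0.9$ for all $l$.

For $N\ge3$, Fano's inequality bounds the average of the $P_l(E_l)$ by $1/4+\ln2/\ln3<0.9$. For $N=2$, the claim follows from Pinsker's inequality.

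A *$\rho$-packing* is a set whose pairwise distances lie in $[\rho,4\rho]$. By volume comparison, a packing in $\mathbb R^n$ has at most $9^n$ points, and a ball of radius $2\rho$ contains a $\rho$-packing with at least $2^n$ points.

For nonempty $I\subseteq[M]$, let $\mathcal M_I=\bigcup_{i\in I}\mathcal M_i$. Let $h_I(n)$ be the supremum of $\min(\rho^2,\ln N)$ over $n$-designs $X$, radii $\rho>0$, and $\rho$-packings of size $N$ in $\mathcal M_I(X)$. We write $h_i$ when $I=\{i\}$. The next lemma follows Le Cam (1973) and Birgé (1983).

**Lemma 1.**

(a) $\max(\ln2,\ nB_i/4)\le h_i(n)\le128\,s_{ii}(n)$.

(b) With $h=h_I(n)$, every subset of $\mathcal M_I(X)$ of diameter at most $20\sqrt n$ contains a $4\sqrt h$-net of log-cardinality at most $Ch\ln(2n)$.

(c) There is a rule that uses two copies of $Y$ and either abstains or outputs $\nu$, with the following properties. For every $\mu$, it outputs $\nu$ with $\|\nu-\mu\|>20\sqrt n$ with probability at most $0.01$. For $\mu\in\mathcal M_I(X)$, it outputs $\nu$ with $\|\nu-\mu\|^2\le Ch\ln(2n)$ with probability at least $0.98$.

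*Proof.* (a) Take distinct $\theta,\theta'\in\Theta_i$ at distance at least $1/L$. The design whose only nonzero row is $(\theta-\theta')/\|\theta-\theta'\|^2$ gives a $1$-packing of size two. Also, $\mathcal M_i(X)$ contains a ball of radius $\sqrt{nB_i}$. These facts give the lower bounds.

For the upper bound, take a packing with $u=\min(\rho^2,\ln N)>0$ and shrink it by (3) until $\rho^2=u/32$. The pairwise KL divergences are then at most $8\rho^2\le(\ln N)/4$. If $s<\rho^2/4$, the balls of radius $\sqrt s$ around the packing points are disjoint, and completeness contradicts Fact 1. Hence $s_{ii}(n)\ge u/128$.

(b) Suppose a subset has diameter at most $4\rho$ with $\rho^2>h$. A maximal $\rho$-separated subset of it has at most $e^h$ points, so it splits into at most $e^h$ parts of diameter at most $2\rho$. After at most $C\ln(2n)$ rounds of splitting, all diameters are at most $4\sqrt h$. Choose one point from each part.

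(c) Let $\mathcal N$ be the net from (b) for the points of $\mathcal M_I(X)$ within $10\sqrt n$ of the first copy. Abstain if there are none. Otherwise output the point $\nu\in\mathcal N$ closest to the second copy, $\mu+Z$.

With probability at least $0.99$, the first copy is within $10\sqrt n$ of $\mu$. This gives the first property. On the same event, if $\mu\in\mathcal M_I(X)$, some $\nu_0\in\mathcal N$ is within $4\sqrt h$ of $\mu$. The choice of $\nu$ implies $\|\nu-\nu_0\|^2\le2\langle\mu-\nu_0+Z,\nu-\nu_0\rangle$. A Gaussian tail bound and a union bound give, with probability at least $0.99$,

$$\|\nu-\nu_0\|\le8\sqrt h+2\sqrt{2\ln(100|\mathcal N|)}.\qquad\square$$

### A.3 Square Loss

For a model $f$ and a sample $(z,r)$ with $z=(x,a)$, put $g_f=f(z)-f^*(z)$ and $\ell(f)=(f(z)-r)^2-(f^*(z)-r)^2$. In both noise models the noise is conditionally $1$-sub-Gaussian. Since $|g_f|\le1$,

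$$\mathbb E[e^{-\ell(f)/4}\mid z]\le e^{-g_f^2/8}\le1-g_f^2/9,\qquad \mathbb E[e^{\ell(f)/4}\mid z]\le e^{3g_f^2/8}\le1+g_f^2/2. \tag{4}$$

**Lemma 2.** Let $\hat f$ minimize the square loss among $N$ fixed models on $n$ samples from $D(p)$. With probability at least $1-\delta$,

$$\|\hat f-f^*\|_p^2\le4.5\min_f\|f-f^*\|_p^2+18\ln(2N/\delta)/n .$$

*Proof.* By (4), Markov's inequality and a union bound, with probability at least $1-\delta$ every model satisfies

$$\tfrac n9\|f-f^*\|_p^2-\ln\tfrac{2N}\delta\ \le\ \tfrac14\sum_{t\le n}\ell_t(f)\ \le\ \tfrac n2\|f-f^*\|_p^2+\ln\tfrac{2N}\delta .$$

Apply the left inequality to $\hat f$ and the right one to the best model. $\square$

## B Analyzing Cert-Elim

Fix $j$ and $D\in\mathcal E_j$. We may assume $\epsilon_j\le1$. Condition (2) implies $\epsilon_1\ge T^{-1/2}$. An epoch with $\Delta_m\le\epsilon$ cannot be completed within $T$ rounds, so each stage has at most $C\ln T$ epochs. Completed epochs have $n_m\le T$.

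### B.1 High Probability Event

**Lemma 3.** With probability at least $1-1/T$, no stage with $\epsilon>\epsilon_j$ begins, and every epoch that has $\Delta_m\ge\epsilon_j$ and reaches Step 6 satisfies

$$\|\hat f_m-f^*\|_{p_m}^2\le2000\,\epsilon_j\Delta_m/K. \tag{5}$$

*Proof.* Whenever $\mathsf{Test}_{ii'}$ is called, $n_m\le\lceil T\epsilon_i/\epsilon_{i'}\rceil$, so its tolerance is admissible by (2). Condition on the history before an epoch. The testing batches are independent of $\hat f_m$. Whenever Assumption 2 prescribes a verdict, Hoeffding's inequality shows that the majority errs with probability at most $e^{-k/18}$.

Suppose first that $j\in I$. By Markov's inequality, with probability at least $1-2^{-k}$ some candidate has squared error at most $2\xi_{jj}(n_m)/n_m$. Lemma 2 with $\delta=T^{-3}$ and our choice of $k$ then give

$$n_m\|\hat f_m-f^*\|_{p_m}^2\le9\xi_{jj}(n_m)+1\le10T\epsilon_j^2/K .$$

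Hence $j$ is accepted in all its tests, except with probability $Me^{-k/18}$, and the stage continues. Since $n_m\ge T\epsilon/\Delta_m$ and $\epsilon_j<2\epsilon$, inequality (5) holds.

Suppose next that $2\epsilon\le\epsilon_j\le\Delta_m$. If (5) fails, then $n_m\|\hat f_m-f^*\|_{p_m}^2\ge1000T\epsilon_i\epsilon_j/K$ for every $i\in I$. Except with probability $Me^{-k/18}$, every $i\in I$ is then rejected against $j$, and Step 6 is not reached.

Each epoch fails with probability at most $T^{-2}$, and there are at most $T$ epochs. $\square$

### B.2 Bounding Instantaneous Regret

Within a stage, let

$$G_m=\mathbb E_x\Big[\max_{a\in[K]}f^*(x,a)-\min_{a\in A_m(x)}f^*(x,a)\Big].$$

This bounds the conditional expected regret of each round in epoch $m$, and it is nonincreasing in $m$.

**Lemma 4.** On the event of Lemma 3, every epoch that begins has $G_m\le8\Delta_m+C\epsilon_j\ln T$.

*Proof.* Let $e_m(x)=\max_{a\in A_m(x)}|\hat f_m(x,a)-f^*(x,a)|$ and $\bar e_m=e_m\mathbf 1\{e_m>\Delta_m\}$. Let $F_m(x)=\max_{a\in A_m(x)}f^*(x,a)$.

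If $e_m\le\Delta_m$, the best active arm survives Step 6. The arm that maximizes $\hat f_m$ always survives, and its mean is at least $F_m-2e_m$. Thus $F_{m+1}\ge F_m-2\bar e_m$. Moreover, every surviving arm has mean at least $F_m-2e_m-2\Delta_m\ge F_m-2\bar e_m-4\Delta_m$. Therefore

$$G_{m+1}\le4\Delta_m+2\sum_{l\le m}\mathbb E_x\bar e_l .$$

When $\Delta_l\ge\epsilon_j$, inequality (5) gives

$$\mathbb E_x\bar e_l\le\mathbb E_xe_l^2/\Delta_l\le K\|\hat f_l-f^*\|_{p_l}^2/\Delta_l\le2000\epsilon_j .$$

Together with $G_0\le1$, this proves the claim up to and including the first epoch $m'$ with $\Delta_{m'}<\epsilon_j$. For later epochs, $G_m\le G_{m'}\le C\epsilon_j\ln T$. $\square$

### B.3 Proof of Theorem 1

The failure of Lemma 3 contributes at most $1$ to the expected regret. The terms $C\epsilon_j\ln T$ in Lemma 4 contribute at most $C\epsilon_jT\ln T$. The term $8\Delta_m$ contributes at most $24kn_m\Delta_m\le48kT\epsilon$ per epoch. Each stage has at most $C\ln T$ epochs, and the values of $\epsilon$ over the stages that begin sum to at most $2\epsilon_j$. The total is at most $Ck\,\epsilon_jT\ln T$. $\square$

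## C Analyzing the Oracles

By Lemma 1(a), $s_{ij}(n)\ge(\ln2)/128$, so the rates in Theorem 2 are at least $1$ when $C$ is large.

### C.1 Estimation Oracle

We apply the progressive mixture rule (Catoni, 2004) to a net that depends on the query point. Let $h=h_i(n)$.

For an unordered multiset $Z$ of $n$ context–arm pairs, consider the $\theta\in\Theta_i$ with $\sum_{z\in Z}f_\theta(z)^2\le4n$. Lemma 1(b) gives a $4\sqrt h$-net of their values on $Z$. Let $\mathcal G(Z)$ consist of the corresponding functions $f_\theta$, clipped to $[0,1]$, together with the zero model.

Let $\theta$ witness $D\in\mathcal E_i$, and put $\beta=\sum_{z\in Z}(f_\theta(z)-f^*(z))^2$. If $\beta\le n$, then $\theta$ is covered by the net. Otherwise the zero model has total squared error at most $n<\beta$. In either case,

$$\min_{f\in\mathcal G(Z)}\sum_{z\in Z}(f(z)-f^*(z))^2\le32h+2\beta. \tag{6}$$

The oracle draws $t$ uniformly from $[n]$. At a query $z$, it returns the average of $f(z)$ over $f\in\mathcal G(\{z_1,\dots,z_{n-1},z\})$, with weights proportional to $\exp(-\frac14\sum_{l<t}(f(z_l)-r_l)^2)$.

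Inserting a fresh query at position $t$ gives an i.i.d. sequence. Therefore

$$n\,\mathbb E\|\hat f-f^*\|_p^2=\mathbb E\sum_{t\le n}(\hat y_t-f^*(z_t))^2,$$

where $\hat y_t$ is the exponential weights forecast on an i.i.d. sequence $z_1,\dots,z_n$, with experts $\mathcal G=\mathcal G(\{z_1,\dots,z_n\})$ and normalized weights $\pi_t$.

Condition on $z_1,\dots,z_n$. By (4) and Jensen's inequality,

$$\mathbb E\ln\sum_f\pi_t(f)e^{-\ell_t(f)/4}\le-\tfrac19\mathbb E\sum_f\pi_t(f)(f(z_t)-f^*(z_t))^2\le-\tfrac19\mathbb E(\hat y_t-f^*(z_t))^2 .$$

The logarithms on the left telescope. For every $f\in\mathcal G$, their sum is at least $-\ln|\mathcal G|-\frac14\sum_t\ell_t(f)$. Using (6) and $\mathbb E\beta\le nB_i\le4h$, we obtain

$$n\,\mathbb E\|\hat f-f^*\|_p^2\le9\,\mathbb E\ln|\mathcal G|+90h\le Cs_{ii}(n)\ln T .$$

### C.2 Misspecification Test

Let $X$ be the design of the sample. Let $\mu$, $\nu$ and $Y$ be the vectors of values of $f^*-o$, $f-o$ and $r-o$ on the sample. We first construct a rule that either abstains or outputs $\hat\mu$. It will be complete on $\mathcal E_i$ and sound on $\mathcal E_j$, with squared radius $200s_{ij}(n)+1$ and error probability $0.11$. In both noise models we start from a certifier with squared radius $2s_{ij}(n)$.

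**Gaussian noise.** If $D\in\mathcal E_l$, Markov's inequality shows that $\mu/10\in\mathcal M_l(X/10)$ with probability at least $0.99$. Apply the certifier to the design $X/10$ and the response $Y/10+N(0,0.99I_n)$, and multiply its output by $10$.

**Bounded rewards.** Here $\mu=X\theta$. We use Lemma 1 of Cohen et al. (2015): for any $X\in\mathbb R^{n\times d}$ and $\gamma>0$, there is a diagonal $W$ with entries in $[0,1]$, at most $d/\gamma$ of which differ from $1$, such that the projection $P$ onto the column space of $WX$ has $P_{ll}\le\gamma$ for all $l$. Take $\gamma=c_0/d^2$.

Replace each reward $r$ by a Bernoulli$(r)$ draw, which has conditional variance $f^*(1-f^*)$, and form $Y$ from these draws. With independent added noise, set

$$\tilde Y_l=W_{ll}Y_l+N\big(0,\ \tfrac12-W_{ll}^2f_0(z_l)(1-f_0(z_l))\big),\qquad Y'=P\tilde Y+N(0,\ I_n-P/2).$$

Given the context–arm pairs, the entries of $\tilde Y-WX\theta$ are independent and centered. Their variances are within $\eta$ of $1/2$, and their third absolute moments are at most $C$. If they were $N(0,1/2)$, then $Y'$ would be exactly $N(WX\theta,I_n)$.

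For any event $E$, the function $u\mapsto\Pr(u+N(0,I_n-P/2)\in E)$ has second and third derivatives bounded by $C$ in every unit direction, because $I_n-P/2\succeq I_n/2$. Replace the entries by $N(0,1/2)$ variables one at a time. Entry $l$ acts along the $l$-th column of $P$, whose squared norm is $P_{ll}$. By Taylor's theorem, the total variation distance between $Y'$ and $N(WX\theta,I_n)$ is at most

$$C\sum_l\big(\eta P_{ll}+P_{ll}^{3/2}\big)\le Cd(\eta+\sqrt\gamma)\le0.01$$

for small $c_0$. Apply the certifier to $(WX,Y')$. In its output, replace each entry with $W_{ll}\ne1$ by $f_0(z_l)-o(z_l)$. These entries contribute at most $\eta^2d/\gamma=1$ to the squared error.

**The test.** Let $\alpha\ge200s_{ij}(n)+1$. Accept if the rule outputs $\hat\mu$ with $\|\hat\mu-\nu\|\le5\sqrt\alpha$.

The quantity $\|\mu-\nu\|^2$ is a sum of independent $[0,1]$ variables with total mean $n\|f-f^*\|_p^2$. If $D\in\mathcal E_i$ and this mean is at most $\alpha$, then $\|\mu-\nu\|\le4\sqrt\alpha$ with probability at least $15/16$. The test therefore accepts with probability at least $0.82$.

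If $D\in\mathcal E_j$ and the mean is at least $100\alpha$, Chebyshev's inequality gives $\|\mu-\nu\|>6\sqrt\alpha$ with probability at least $0.97$. The test therefore rejects with probability at least $0.86$. This completes the proof of Theorem 2. $\square$

### C.3 Pilot Model

**Lemma 5.** Suppose rewards are bounded, $f^*=f_\theta$, and $T\ge C(Kd)^{31}$. There is an initial phase with expected regret at most $C\sqrt T$ that returns a model $f_0$ and a set $U$ of contexts with the following properties. First, $\mathbb E\Pr_x(x\in U)\le T^{-1/2}$. Second, with probability at least $1-2/T$, $|f_0-f^*|\le\eta$ outside $U$.

*Proof.* Given $n$ samples from $D(p)$ with design $X$, let $v(z)=\phi(z)^\top(X^\top X)^+\phi(z)$, or $v(z)=\infty$ if $\phi(z)$ lies outside the row space of $X$. Put $\omega(z)^2=\min\{1,\ d\ln(2dT)\,v(z)\}$.

By Hoeffding's inequality, with probability at least $1-1/T$ the projection of the noise onto the column space of $X$ has squared norm at most $d\ln(2dT)$. By Cauchy–Schwarz, the clipped least squares prediction then errs by at most $\omega(z)$ for all $z$.

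The leverage of a fresh point among all $n+1$ points is $v/(1+v)\ge\min(1,v)/2$. Leverages sum to at most $d$, so exchangeability gives $\mathbb E\,\omega(z)^2\le2d^2\ln(2dT)/n$. Write $Q=2Kd^2\ln(2dT)$. The assumption on $T$ implies $Q/\eta^2\le T^{1/6}$.

First play uniformly for $\lceil\sqrt T\rceil$ rounds, and let $\omega_1(x)$ be the resulting width, maximized over arms. Then $\mathbb E\,\omega_1^2\le Q/\sqrt T$.

For the next $\lceil T^{2/3}\rceil$ rounds, play uniformly where $\omega_1>\eta$, and greedily with respect to the first fit elsewhere. When the widths are valid, a round costs at most $2\omega_1(x)/\eta$. This part therefore has expected regret at most $4T^{5/12}\sqrt Q/\eta+1\le5\sqrt T$.

Let $\omega_2$ be the maximized width from the second sample, and let $U=\{\omega_1>\eta,\ \omega_2>\eta\}$. Play was uniform on $\{\omega_1>\eta\}$, so $\mathbb E\Pr_x(U)\le Q/(\eta^2T^{2/3})\le T^{-1/2}$. Let $f_0$ be the first fit where $\omega_1\le\eta$, and the second fit elsewhere. $\square$

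## D From Bandit Algorithms to Confidence Balls

We now reverse the reduction.

**Theorem 4.** In either noise model, suppose an algorithm $\mathsf A$ has $R_i(\mathsf A)\le\epsilon_iT$ and $R_j(\mathsf A)\le\epsilon_jT$, where $0<\epsilon_i\le\epsilon_j$. Then

$$s_{ij}\big(\lceil T\epsilon_i/\epsilon_j\rceil\big)\le C\,T\epsilon_i\epsilon_j\ln^3T .$$

### D.1 Planted Environments

Let $\kappa=1/(32\sqrt{\ln T})$. Put $\tau=1$ in the Gaussian model and $\tau=\kappa$ in the bounded model.

Fix an $n$-design $X$, vectors $\mu,\nu\in\mathbb R^n$, and numbers $\lambda>0$ and $\Delta,\rho\ge0$. In the *planted environment*, each context contains independent draws $g\sim N(0,I_n)$ and $g_0\sim N(0,1)$. Arm 1 has

$$\phi=\lambda X^\top g,\qquad o=\tfrac12-\Delta+\lambda(\rho g_0-\langle g,\nu\rangle),\qquad f^*=\tfrac12-\Delta+\lambda(\rho g_0+\langle g,\mu-\nu\rangle).$$

All other arms have $\phi=0$ and $o=f^*=1/2$. The reward noise is $N(0,\tau^2)$, shared across arms. Let $\sigma=\lambda(\rho^2+\|\mu-\nu\|^2)^{1/2}$ be the standard deviation of the mean of arm 1.

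The contexts can be generated without knowing $\mu$. We extend $\mathsf A$ arbitrarily to inputs that violate the bounds of Section 2.

**Lemma 6.** If $\mu\in\mathcal M_l(X)$, $\Delta\le1/8$, and $\max(\sigma,\lambda\sqrt n)\le\kappa$, then the expected regret of $\mathsf A$ in the planted environment is at most $R_l(\mathsf A)+1$.

*Proof.* Call a round good if three conditions hold: the mean of arm 1 is within $1/8$ of $1/2-\Delta$; its feature has norm at most $L$; and, in the bounded model, the noise has absolute value at most $1/4$.

The first and third conditions each fail with probability at most $2T^{-8}$. For finite $L$, the function $g\mapsto\|\lambda X^\top g\|$ has mean and Lipschitz constant at most $\kappa L$. By Gaussian concentration, the second condition fails with probability at most $T^{-8}$.

Conditioned on all rounds being good, the rounds are i.i.d. from an environment allowed by Section 2. Write $\mu=X\theta+b$ with $\theta\in\Theta_l$ and $\|b\|^2\le nB_l$. Then $f^*-f_\theta=\lambda\langle g,b\rangle$ on arm 1, and it vanishes on the other arms. Its conditional second moment is at most $2\lambda^2nB_l\le B_l$. Thus the conditioned environment lies in $\mathcal E_l$.

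The cumulative regret has second moment at most $T^2$. By Cauchy–Schwarz, the event that some round is not good contributes at most $T\sqrt{5T^{-7}}\le1$. $\square$

### D.2 Low Regret Implies Estimation

**Lemma 7.** If $R_l(\mathsf A)\le\epsilon T$ for all $l\in I$, then $\epsilon T\ge1$, and $h_I(n)\le CT\epsilon^2\ln T$ for all $n\le T$.

*Proof.* Take a $\rho$-packing $\mu_1,\dots,\mu_N$ in $\mathcal M_I(X)$ with $N\ge2$. By (3), we may assume $\rho^2\le\ln N$ without changing $\min(\rho^2,\ln N)$.

Consider the $N$ planted environments with $\mu=\mu_l$, $\nu=\mu_1$, $\Delta=0$, this $\rho$, and $\lambda=\kappa/(10\sqrt T)$. Lemma 6 applies, because $\sigma^2\le17\lambda^2\rho^2$ and $\rho^2\le T\ln9$. These environments have the same context law. The KL divergence between any two laws of the history is therefore at most $T\lambda^2(4\rho)^2/(2\kappa^2)\le(\ln N)/4$.

In environment $l$, the advantage of arm 1 is $\lambda\rho\,u_l$, where $u_l=g_0+\langle g,\mu_l-\mu_1\rangle/\rho$. Fix $l\ne l'$. With probability at least $1/4$ over $g$, both $|u_l-u_{l'}|\ge1$ and $|(u_l+u_{l'})/2-g_0|\le8$. Given such a $g$, with probability at least $c$ over $g_0$ we have $|u_l+u_{l'}|\le1/2$. In that case $u_l$ and $u_{l'}$ have opposite signs and absolute values at least $1/4$. Hence, for an absolute constant $c_1>0$, the per-round regrets of every randomized policy $\pi$ satisfy

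$$\mathrm{Reg}_l(\pi)+\mathrm{Reg}_{l'}(\pi)\ge c_1\lambda\rho .$$

Let $\bar\pi$ be the average of the $T$ policies used by $\mathsf A$, which is a function of the history. The events $\{\mathrm{Reg}_l(\bar\pi)<c_1\lambda\rho/2\}$ are disjoint. By Fact 1, some environment has expected regret at least $c_1\lambda\rho T/20$.

Applying Lemma 6 and taking the supremum over packings gives $\epsilon T+1\ge c\sqrt{Th_I(n)/\ln T}$. Since $h_I(n)\ge\ln2$ and $T$ is large, the right side is at least $2$. Both claims follow. $\square$

### D.3 Simulating Rewards

The next lemma is a multivariate form of Gaussian splitting. A similar simulation is used for adaptive composition in differential privacy (Smith and Thakurta, 2022).

**Lemma 8.** Given one draw from $N(v,I_n)$, with $v$ unknown, one can answer adaptively chosen queries $b_1,b_2,\dots$ so that, given the past, the $l$-th answer has law $N(\langle b_l,v\rangle,1)$. This is possible as long as $\sum_lb_lb_l^\top\preceq I_n$.

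*Proof.* We maintain $P=I_n-\sum b_lb_l^\top$, summed over the queries so far, and a vector $U$ whose law given the past is $N(Pv,P)$. Initially $U$ is the given draw.

For a query with $bb^\top\preceq P$, let $a=P^+b$. Then $Pa=b$ and $a^\top Pa=\langle a,b\rangle\le1$. Answer

$$y=\langle a,U\rangle+N(0,1-\langle a,b\rangle),$$

which has law $N(\langle b,v\rangle,1)$. Since $\mathrm{Cov}(U,y)=b$, the Gaussian vector $U-by$ is independent of $y$. Its mean is $(P-bb^\top)v$ and its covariance is $P-bb^\top$, so it serves as the new $U$. $\square$

We must also control the queries for every possible choice of rounds. As in Balcan et al. (2012), we take a union bound over subsets of a Gaussian pool. An $m\times n$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Suppose $m=400n\le T$, and take a union bound over at most $T^m$ subsets. For independent $g_1,\dots,g_T\sim N(0,I_n)$, with probability at least $0.99$,

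$$\sum_{t\in S}g_tg_t^\top\preceq(Cn\ln T)\,I_n\qquad\text{for all }S\subseteq[T]\text{ with }|S|\le400n. \tag{7}$$

### D.4 Proof of Theorem 4

Let $n=\lceil T\epsilon_i/\epsilon_j\rceil\le T$. Lemma 7 gives $T\epsilon_i\ge1$. We first dispose of two easy cases.

If $\epsilon_j>1/8$, then $s_{ij}(n)\le10n\le CT\epsilon_i\epsilon_j$.

If $\epsilon_j\le10^4\epsilon_i$, apply Lemma 7 and Lemma 1(c) with $I=\{i,j\}$. The resulting estimator is accurate on both classes, so $s_{ij}(n)\le CT\epsilon_j^2\ln^2T\le CT\epsilon_i\epsilon_j\ln^2T$.

In the remaining case, $n\le2T\epsilon_i/\epsilon_j$ and $400n\le0.08T$. For a large absolute constant $C_1$, set

$$\Delta=\epsilon_j,\qquad\rho=0,\qquad\lambda^{-2}=C_1n\ln^3T,\qquad s=(2400\,\epsilon_j/\lambda)^2\le CT\epsilon_i\epsilon_j\ln^3T .$$

Note that $20\lambda\sqrt n\le\kappa$.

**The certifier.** We use three copies of $Y$. The first two give $\nu$ by Lemma 1(c) with $I=\{i\}$, and we abstain if that rule does. Subtracting $\nu$ from the third gives a draw from $N(\mu-\nu,I_n)$.

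Now run $\mathsf A$ on the planted environment. When it pulls arm 1 in round $t$, submit the query $\lambda g_t/\tau$ to Lemma 8, and turn the answer $y$ into the reward $1/2-\Delta+\tau y$. Rewards of the other arms are generated directly.

Abstain if $\mathsf A$ requests arm 1 more than $400n$ times, or if a query would violate the condition of Lemma 8. Otherwise output $\nu$ after round $T$.

Given $\nu$, the simulation has exactly the law of a true run until it stops. On the event (7), a query cannot violate the condition of Lemma 8, because $C\lambda^2n\ln T\le\kappa^2\le\tau^2$ for large $C_1$.

**Completeness.** Let $\mu\in\mathcal M_i(X)$. By Lemmas 1(c) and 7, with probability at least $0.98$,

$$\|\mu-\nu\|^2\le CT\epsilon_i^2\ln^2T\le Cn\epsilon_j^2\ln^2T .$$

Fix such a $\nu$. For large $C_1$, we have $\|\mu-\nu\|^2\le s$ and $\sigma\le\kappa\epsilon_j$. Except with probability $T^{-7}$, arm 1 is then suboptimal by at least $\epsilon_j/2$ in every round.

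More than $400n$ pulls would cost at least $200n\epsilon_j\ge200T\epsilon_i$. By Lemma 6, the expected regret is at most $2T\epsilon_i$, so such a cost has probability at most $0.01$. Including the failure of (7), the total failure probability is below $0.1$.

**Soundness.** Let $\mu\in\mathcal M_j(X)$. Except with probability $0.01$, any $\nu$ that is produced has $\|\mu-\nu\|\le20\sqrt n$, and hence $\sigma\le\kappa$. Fix such a $\nu$ with $\|\mu-\nu\|^2>s$. Then $\sigma>2400\epsilon_j$.

In each round, arm 1 is better than the others by at least $\sigma/2$ with probability at least $0.3$. With probability at least $0.99$, there are at least $T/4$ such rounds. If $\mathsf A$ pulls arm 1 at most $400n\le0.08T$ times, its regret is then at least $0.085\,T\sigma\ge200T\epsilon_j$.

By Lemma 6, the expected regret is at most $2T\epsilon_j$, so such a regret has probability at most $0.01$. Thus an inaccurate $\nu$ is output with probability at most $0.03$.

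By Appendix A.1, $s_{ij}(n)\le3s$. $\square$

### D.5 Proof of Theorem 3

For the lower bound, let $\mathsf A$ satisfy $R_i(\mathsf A)\le vw_i$ for all $i$, where $v>0$. Theorem 4 with $\epsilon_i=vw_i/T$ gives

$$s_{ij}(\lceil Tw_i/w_j\rceil)\le Cv^2w_iw_j\ln^3T/T$$

for all $i\le j$. Hence $\Psi(w)\le Cv(\ln T)^{3/2}$.

For the upper bound, set $\epsilon_i=C\sqrt{K\ln T}\,\Psi(w)w_i/T$. The rates of Theorem 2 then satisfy (2). With Gaussian noise, Theorem 1 gives the claim.

With bounded rewards, first run the phase of Lemma 5 and then run Cert-Elim for the remaining rounds. Whenever a context lies in $U$, show Cert-Elim a dummy context whose features are zero and whose offsets, rewards and pilot values equal $1/2$. The modified environment belongs to every $\mathcal E_j$ that contains the original one, and its pilot is accurate except with probability $2/T$. Apply Theorem 1 to the environments for which this pilot is accurate. The initial phase, the rounds in $U$, and a failure of the pilot add at most $C\sqrt T$ to the expected regret. This is at most $C\Psi(w)w_j$, because $s_{jj}(T)\ge c$. $\square$

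## E Additional Details

### E.1 Proofs of Corollaries 1 and 2

Theorem 3 applied to a single class gives $R_i^*\approx\sqrt{d_iT}$. Applying it with $w_i=\sqrt{d_iT}$ gives the price in Corollary 1.

In a parametric problem with $n\ge d$, factor $X=QX'$, where $Q$ has $d$ orthonormal columns. Applying a certifier to $(X',Q^\top Y)$ and multiplying its output by $Q$ shows that $s_{ij}(n)=s_{ij}(d)$. If instead $\lceil Tw_i/w_j\rceil<d$, then $w_j/w_i>T/d\ge d$, and

$$\frac{s_{ij}(d)}{w_iw_j}\le\frac{10}{w_i^2}\le\frac{Cs_{ii}(T)}{w_i^2}.$$

Replacing every sample size in $\Psi$ by $d$ therefore changes it by at most a constant factor. This proves Corollary 2. $\square$

### E.2 Unions of Subspaces

The following construction adapts Baraud (2004).

**Lemma 9.** Suppose $\Theta_j$ lies in a union of $N$ subspaces of dimension at most $q$, where $q\ge1$. Then $h_j(n)\le C(q+\ln N+nB_j)$, and for every $i$,

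$$s_{ij}(n)\le C\Big(h_i(n)\ln(2n)+nB_j+\sqrt{q\ln(2N)}+\ln(2N)\Big).$$

*Proof.* For the first claim it suffices to consider $\rho$-packings with $\rho>4\sqrt{nB_j}$. The underlying points $X\theta$ are $\rho/2$-separated and have diameter at most $4.5\rho$. Each subspace therefore accounts for at most $19^q$ of them.

For the second claim, obtain $\nu$ from Lemma 1(c) with $I=\{i\}$, and let $\beta=Ch_i(n)\ln(2n)$ be its squared radius. For each subspace $H$ in the union, let $P_H$ be the projection onto $XH+\mathbb R\nu$. Using a third copy of $Y$, define

$$S_H=\|P_H(Y-\nu)\|^2-\operatorname{rank}P_H,\qquad z_H=\|P_H(\mu-\nu)\|^2 .$$

We use Birgé's bounds (Baraud, 2004, inequalities (18) and (19)). A chi-square variable with $m$ degrees of freedom and noncentrality $z$ exceeds $m+z+2\sqrt{(m+2z)u}+2u$ with probability at most $e^{-u}$. It falls below $m+z-2\sqrt{(m+2z)u}$ with probability at most $e^{-u}$.

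Take $u=\ln(100N)$ and $t=2\sqrt{(q+1)u}+4u$. With probability at least $0.98$, all $H$ satisfy $z_H/2-t\le S_H\le2z_H+t$.

Output $\nu$ if $S_H\le2\beta+t$ for all $H$, and abstain otherwise. Completeness follows because $z_H\le\|\mu-\nu\|^2$. For soundness, write $\mu=X\theta+b$ and take $H$ containing $\theta$. On the event above, acceptance implies $\|\mu-\nu\|^2\le z_H+nB_j\le4\beta+4t+nB_j$. $\square$

### E.3 Proof of Corollary 3

Let $i\le j$. Lemma 9 with the single subspace $\mathbb R^d$ gives $s_{ij}(d)\lesssim d_i+\sqrt d$. One of the two classes contains at least half of any packing of their union, so $h_{\{i,j\}}\le\max(h_i,h_j)+\ln2$. Lemma 1 then gives $s_{ij}(d)\lesssim d_j$. Therefore

$$s_{ij}(d)\lesssim d_i+\min(d_j,\sqrt d)\le d_i+d^{1/4}\sqrt{d_j},$$

and Corollary 2 gives the general bound on the price.

A class that contains a $q$-dimensional subspace has $h_i(d)\ge q\ln2$. Rank-one $a\times b$ matrices contain a subspace of dimension $\max(a,b)\ge\sqrt d$. The low-rank hierarchy thus has $d_1\ge c\sqrt d$ and price $\approx1$.

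Now let $\Theta_i$ be the $i$-sparse vectors. Lemmas 1 and 9 give $d_i\lesssim i$. For the lower bound we use the standard second moment argument for sparse detection (see Ingster et al., 2010).

Take $X=I_d$ and $q=\lfloor\sqrt d\rfloor$. In each of $q$ disjoint blocks of $q$ coordinates, place a random sign at one random position. Under $\mu=0$, the likelihood ratio of this mixture has second moment $(1+(\cosh1-1)/q)^q<2$. The total variation distance between the mixture and $N(0,I_d)$ is therefore below $1/2$.

Suppose a certifier for the pair $(1,q)$ had $s<q/4$. The event that it outputs $\hat\mu$ with $\|\hat\mu\|^2\le s$ would have probability at least $0.9$ under $\mu=0$ and at most $0.1$ under the mixture, a contradiction. Hence $s_{1q}(d)\ge q/4$, and the price is $\gtrsim(q/\sqrt q)^{1/2}\approx d^{1/8}$. $\square$

### E.4 Proof of Corollary 4

Form one class for each pair $(\Theta_i,B)$ with $B=2^{-l}$ and $0\le l\le\lceil\log_2T\rceil$. Give it weight $T\epsilon$, where $\epsilon^2=(q_i+\ln(2N))/T+B$, and relabel these classes in increasing order of weight.

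Let $i\le j$ and $n=\lceil T\epsilon_i/\epsilon_j\rceil$. Then

$$q_i+\ln(2N)+nB_i\le T\epsilon_i^2,\qquad nB_j\le T\epsilon_i\epsilon_j+1,\qquad\sqrt{q_j\ln(2N)}\le T\epsilon_i\epsilon_j .$$

Lemma 9 gives $s_{ij}(n)\le CT\epsilon_i\epsilon_j\ln T$, so $\Psi\le C\sqrt{\ln T}$.

Return to the original indices. If $b_i\ge1$, the claimed bound for $\Theta_i$ is trivial. Otherwise the environment belongs to a class $(\Theta_i,B)$ with $B\le\max(2b_i,1/T)$, and Theorem 3 gives the claim. $\square$
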